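\documentclass[10pt]{amsart}
\usepackage{amsmath,amsfonts,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]
\theoremstyle{definition}
\newtheorem{Example}{Example}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\var}{\operatorname{var}}

\begin{document}

\title[Space asymptotics of the weighted MCE]{AN ELEMENTARY PROOF OF THE SPACE ASYMPTOTICS OF THE WEIGHTED MINIMUM-CONTRAST ESTIMATOR}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
K\v r\'\i\v z proved that the weighted minimum-contrast estimator of the drift in a linear stochastic evolution equation with fractional noise is strongly consistent and asymptotically normal as the number of observed Fourier coordinates grows. A short, self-contained proof is given for all $H\in(0,1)$, in discrete and in continuous time. Both properties come from one estimate of the moment generating function of a weighted sum of squared normal variables. No fourth moment theorem or cumulant inequality is used. For $H>3/4$, the assumption of polynomially growing eigenvalues is replaced by a necessary and sufficient condition. Non-stationary solutions are handled by a pathwise comparison.
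\end{abstract}

\maketitle

\section{Introduction}

The subject of this paper is drift estimation for linear stochastic evolution equations in the spectral approach: the first $N$ Fourier coordinates of the solution are observed in a fixed time window, and $N\to\infty$. A survey is given in \cite{Cialenco}. For additive noise with Hurst index $H$, the available estimators include:
\begin{itemize}
\item The maximum likelihood estimator, treated in \cite{HR} for $H=1/2$ and in \cite{CLP} for $H\ge 1/2$.
\item The weighted minimum-contrast estimator (weighted MCE) of K\v r\'\i\v z \cite{Kriz}, which applies to every $H\in(0,1)$.
\item The pathwise least-squares estimator of \cite{KS}.
\end{itemize}

The main result of \cite{Kriz}, stated there as Theorem 3.1 for discrete time and Theorem 3.2 for continuous time, is the strong consistency and asymptotic normality of the weighted MCE for stationary solutions. The original proof, which is the only one we know of, rests on the fourth moment theorem \cite{NualartPeccati,NourdinPeccati} and on cumulant inequalities from \cite{KM}.

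Both theorems are proved here in full by a more direct argument. Its tools are the spectral theorem, the Borel--Cantelli lemma and the continuity theorem for moment generating functions. Diagonalizing a Gaussian quadratic form and controlling its largest eigenvalue is a classical method in the study of quadratic variations. See \cite{HW,KG} for exponential bounds and almost sure convergence, \cite{Begyn} for the central limit theorem, and \cite[Section 2]{Viitasaari} for a general account that includes the bound by row sums. What is added here is the observation that, for the weighted MCE, the eigenvalue condition is a product of two bounded factors, see \eqref{eq:product}. One factor tends to zero if no single coordinate dominates. The other tends to zero if the correlation within a coordinate decays fast enough. Either suffices, so no joint estimate is needed.

The extensions to non-stationary solutions, \cite[Theorems 4.1 and 4.2]{Kriz}, are also recovered, partly under weaker assumptions. One of their assertions needs an independence hypothesis that is tacit in \cite{Kriz}. Example \ref{ex:dependent} shows that the assertion is false without it.

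Section \ref{sec:setting} defines the model and the estimator. Section \ref{sec:stat} contains the whole proof of the main result. The non-stationary theorems are stated in Section \ref{sec:nonstat} and proved in the Appendix. Section \ref{sec:comparison} compares the argument with the original one.

\section{Initial setting}\label{sec:setting}

Let $B^H$ be a two-sided cylindrical fractional Brownian motion on a separable Hilbert space $\mathcal V$, with $H\in(0,1)$, and let $\alpha>0$ be the unknown parameter in
\[
dX(t)=\alpha\mathcal A X(t)\,dt+\Phi\,dB^H(t).
\]
We assume that $\mathcal Ae_k=-\theta_ke_k$ and $\Phi e_k=\sigma_ke_k$ for an orthonormal basis $(e_k)$ and numbers $\theta_k,\sigma_k>0$. The coordinates of the stationary solution and of a general solution are, respectively,
\begin{align}
z_k(t)&=\sigma_k\int_{-\infty}^te^{-\alpha\theta_k(t-s)}\,d\beta_k^H(s),\label{eq:z}\\
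x_k(t)&=z_k(t)+e^{-\alpha\theta_kt}\bigl(x_k(0)-z_k(0)\bigr).\label{eq:x}
\end{align}
Here the $\beta_k^H$ are independent standard fractional Brownian motions and the $x_k(0)$ are square integrable. The summability condition in \cite[Theorem 2.1]{Kriz}, which makes $\sum_kz_k(t)e_k$ converge in an interpolation space, will not be needed.

The observation times are described by a probability measure $\mu$, and $\|\cdot\|$ denotes the norm of $L^2(\mu)$. Each coordinate receives a weight $a_k$.
\begin{itemize}
\item In \emph{discrete time}, $\mu$ is uniform on $\{1,\dots,n\}$ and $a_k=1$.
\item In \emph{continuous time}, $\mu$ is uniform on $[\delta,T]$ with $0\le\delta<T$, it is assumed that $\theta_k\to\infty$, and
\begin{equation}\label{eq:weights}
a_k=\begin{cases}
\theta_k&\text{for }H<3/4,\\
\theta_k/\ln(\theta_kT)&\text{for }H=3/4,\\
\theta_k^{4-4H}&\text{for }H>3/4.
\end{cases}
\end{equation}
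\end{itemize}
With $A_N=a_1+\dots+a_N$, the weighted MCE is
\begin{equation}\label{eq:estimator}
\alpha_N^*=Y_N^{-1/(2H)},\qquad
Y_N=\frac1{H\Gamma(2H)A_N}\sum_{k=1}^Na_k\frac{\theta_k^{2H}}{\sigma_k^2}\|z_k\|^2.
\end{equation}
It is called \emph{strongly consistent} if $\alpha_N^*\to\alpha$ almost surely as $N\to\infty$, and \emph{asymptotically normal} if
\begin{equation}\label{eq:AN}
\frac{\alpha_N^*-\alpha}{\frac{\alpha^{1+2H}}{2H}\sqrt{\var(Y_N)}}\longrightarrow\mathcal N(0,1)\quad\text{in distribution}.
\end{equation}
We write $b_k\asymp b_k'$ if $b_k/b_k'$ stays between two positive constants.

\begin{Remark}
Two details concern $H=3/4$. First, the constant in \eqref{eq:estimator} is $\frac34\Gamma(\frac32)$, which is misprinted as $\frac34\Gamma(\frac34)$ in \cite{Kriz}. Second, we set $a_k=1$ for the finitely many $k$ with $\theta_kT\le1$, so that all weights are positive. Any other real values lead to the same theorems. Indeed, for large $N$ they alter $A_N$, $A_NY_N$ and $\var(A_NY_N)$ by amounts independent of $N$, while $\var(A_NY_N)\asymp A_N\to\infty$, as shown below.
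\end{Remark}

\section{Estimation in stationary case}\label{sec:stat}

\subsection{Preliminaries}

The covariance of $z_k$ is well known; see \cite[Theorem 2.3]{CKM} for \eqref{eq:rho} and \cite[(2.6)]{GS} for \eqref{eq:difference}. We include the short derivation.

\begin{Proposition}\label{prop:cov}
The centered Gaussian process $z_k$ has covariance
\[
\E z_k(t)z_k(s)=\tau_k^2\,\rho\bigl(\alpha\theta_k(t-s)\bigr),\qquad
\tau_k^2=\frac{H\Gamma(2H)\sigma_k^2}{(\alpha\theta_k)^{2H}},
\]
where $\rho$ is a continuous correlation function depending only on $H$, and
\begin{equation}\label{eq:rho}
\rho(t)=\frac{2H-1}{\Gamma(2H)}\,t^{2H-2}+O(t^{2H-4}),\qquad t\to\infty.
\end{equation}
\end{Proposition}

\begin{proof}
By self-similarity we may take $\alpha\theta_k=\sigma_k=1$. Integration by parts gives $z_k(t)=\int_0^\infty e^{-u}(\beta_k^H(t)-\beta_k^H(t-u))\,du$. Let $f(t)=|t|^{2H}$ and let $U,U'$ be independent standard exponential variables. The covariance of the increments of $\beta_k^H$ yields
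\begin{equation}\label{eq:difference}
\begin{aligned}
\E z_k(s+t)z_k(s)&=\tfrac12\E\bigl[f(t+U')+f(t-U)-f(t+U'-U)-f(t)\bigr]\\
&=\tfrac14\E\bigl[f(t+U)+f(t-U)-2f(t)\bigr],
\end{aligned}
\end{equation}
because $U'-U$ is distributed as $U$ times an independent fair sign. At $t=0$ this equals $H\Gamma(2H)$. As $t\to\infty$, the event $\{U>t/2\}$ contributes an exponentially small amount, and Taylor's formula on its complement gives $\frac12f''(t)+O(t^{2H-4})$.
\end{proof}

Put
\[
\zeta_k=\frac{z_k}{\tau_k},\qquad S_N=\sum_{k=1}^Na_k\|\zeta_k\|^2,\qquad\text{so that}\qquad Y_N=\alpha^{-2H}\frac{S_N}{A_N}.
\]
Let $\lambda_{k1},\lambda_{k2},\dots$ be the positive eigenvalues of the covariance operator of $\zeta_k$ on $L^2(\mu)$, and let $m_k$ be the largest of them. The coefficients of $\zeta_k$ in an orthonormal eigenbasis are jointly Gaussian and uncorrelated. By Parseval's identity,
\begin{equation}\label{eq:KL}
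\|\zeta_k\|^2=\sum_j\lambda_{kj}g_{kj}^2,\qquad\sum_j\lambda_{kj}=\E\|\zeta_k\|^2=1,
\end{equation}
where all the $g_{kj}$ are independent $\mathcal N(0,1)$ variables. The squared Hilbert--Schmidt norm of the operator is
\begin{equation}\label{eq:v}
v_k:=\sum_j\lambda_{kj}^2=\iint\rho\bigl(\alpha\theta_k(t-s)\bigr)^2\,\mu(ds)\,\mu(dt).
\end{equation}

\begin{Proposition}\label{prop:main}
Suppose that $\inf_ka_k>0$ and $a_kv_k\asymp1$. Then $\var(Y_N)\asymp1/A_N$ and $\alpha_N^*$ is strongly consistent. It is asymptotically normal if
\[
a_k/A_k\to0\qquad\text{or}\qquad a_km_k^2\to0.
\]
\end{Proposition}

\begin{proof}
By \eqref{eq:KL},
\begin{equation}\label{eq:V}
V_N:=\var(S_N)=2\sum_{k=1}^Na_k^2v_k\asymp A_N,
\end{equation}
which gives the order of $\var(Y_N)$. Write
\[
W_N:=\frac{S_N-A_N}{\sqrt{V_N}}=\sum_{k\le N}\sum_jc_{kj}(g_{kj}^2-1),\qquad c_{kj}=\frac{a_k\lambda_{kj}}{\sqrt{V_N}}.
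\]
Then $\sum c_{kj}^2=\frac12$, so $\varepsilon_N:=\max c_{kj}<1$. For a standard normal $g$ and $|u|\le\frac14$,
\[
\ln\E e^{u(g^2-1)}=-u-\tfrac12\ln(1-2u)=u^2+O(|u|^3).
\]
Summing over $u=tc_{kj}$, we obtain, with an absolute constant $C$,
\begin{equation}\label{eq:mgf}
\Bigl|\ln\E e^{tW_N}-\frac{t^2}2\Bigr|\le C|t|^3\varepsilon_N\qquad\text{whenever }|t|\varepsilon_N\le\tfrac14.
\end{equation}
(The passage to the infinite series is justified by $\sum c_{kj}<\infty$ and monotone convergence, or dominated convergence if $t<0$.)

For consistency, take $t=\pm\frac14$. Markov's inequality gives $P(|W_N|>8\ln N)=O(N^{-2})$, so $W_N=O(\ln N)$ almost surely by the Borel--Cantelli lemma. Since $A_N\ge N\inf_ka_k$,
\[
\frac{S_N}{A_N}-1=\frac{\sqrt{V_N}}{A_N}\,W_N=O\Bigl(\frac{\ln N}{\sqrt N}\Bigr)\quad\text{a.s.}
\]
Hence $\alpha_N^*=\alpha(S_N/A_N)^{-1/(2H)}\to\alpha$ almost surely.

For normality, note that
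\begin{equation}\label{eq:product}
\frac{(a_km_k)^2}{A_k}=\frac{a_k}{A_k}\cdot a_km_k^2.
\end{equation}
Both factors are bounded, because $a_k\le A_k$ and $m_k^2\le v_k$, and one of them tends to zero. As $A_k\uparrow\infty$, it follows that $\max_{k\le N}a_km_k=o(\sqrt{A_N})$, that is, $\varepsilon_N\to0$. By \eqref{eq:mgf}, $\E e^{tW_N}\to e^{t^2/2}$ for every real $t$, so $W_N\to\mathcal N(0,1)$ in distribution. Finally, differentiating $y^{-1/(2H)}$ at $y=1$ shows that the quotient in \eqref{eq:AN} equals $-(1+o(1))W_N$ almost surely.
\end{proof}

\subsection{Discrete-time observations}

\begin{Theorem}[{\cite[Theorem 3.1]{Kriz}}]\label{thm:disc}
In discrete time, $\alpha_N^*$ is \textbf{strongly consistent} and \textbf{asymptotically normal}, and $\var(Y_N)\asymp1/N$. If moreover $\theta_k\to\infty$, then
\begin{equation}\label{eq:explicit}
\sqrt N(\alpha_N^*-\alpha)\longrightarrow\mathcal N\Bigl(0,\frac{\alpha^2}{2nH^2}\Bigr)\quad\text{in distribution}.
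\end{equation}
\end{Theorem}

\begin{proof}
The diagonal $s=t$ contributes $1/n$ to \eqref{eq:v}, so $1/n\le v_k\le1$. Since $a_k/A_k=1/k$, Proposition \ref{prop:main} applies. If $\theta_k\to\infty$, then $v_k\to1/n$ by \eqref{eq:rho}. Thus $N\var(Y_N)\to2\alpha^{-4H}/n$ by \eqref{eq:V}, and \eqref{eq:AN} becomes \eqref{eq:explicit}.
\end{proof}

\subsection{Continuous-time observations}

For $\delta=0$, the next theorem contains \cite[Theorem 3.2]{Kriz}.

\begin{Theorem}\label{thm:cont}
In continuous time, with $\theta_k\to\infty$ and the weights \eqref{eq:weights}, $\alpha_N^*$ is \textbf{strongly consistent} and $\var(Y_N)\asymp1/A_N$. It is \textbf{asymptotically normal} if $H\le3/4$. It is also asymptotically normal if $H>3/4$ and $a_k/A_k\to0$, in particular if $\theta_k\asymp k^p$ for some $p>0$.
\end{Theorem}

\begin{proof}
Put $L_k=\alpha\theta_k(T-\delta)$ and $J(L)=\int_0^L\rho(u)^2\,du$. By \eqref{eq:v},
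\[
\frac{J(L_k/2)}{L_k}\le v_k=\frac2{L_k}\int_0^{L_k}\Bigl(1-\frac u{L_k}\Bigr)\rho(u)^2\,du\le\frac{2J(L_k)}{L_k}.
\]
By \eqref{eq:rho}, as $L\to\infty$, $J(L)$ has exact order $1$, $\ln L$ or $L^{4H-3}$ in the three cases of \eqref{eq:weights}. Hence $a_kv_k\asymp1$. Also $a_k\to\infty$, so Proposition \ref{prop:main} applies. This proves everything for $H>3/4$, where $\theta_k\asymp k^p$ gives $a_k/A_k\asymp1/k$.

For $H\le3/4$, it remains to check that $a_km_k^2\to0$. An eigenfunction belonging to $m_k$ is continuous on $[\delta,T]$. Evaluating the eigenvalue equation at a point where its modulus is largest, we get
\[
m_k\le\max_{t\in[\delta,T]}\int\bigl|\rho\bigl(\alpha\theta_k(t-s)\bigr)\bigr|\,\mu(ds)\le\frac2{L_k}\int_0^{L_k}|\rho(u)|\,du.
\]
If $H<3/4$, then $\rho(u)=o(u^{-1/2})$, so $m_k^2=o(1/\theta_k)$, while $a_k=\theta_k$. If $H=3/4$, then $\rho(u)=O(u^{-1/2})$, so $m_k^2=O(1/\theta_k)$, while $a_k=o(\theta_k)$.
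\end{proof}

\begin{Remark}\label{rem:sharp}
For $H>3/4$, the condition $a_k/A_k\to0$ is also necessary. Suppose that \eqref{eq:AN} holds, so that $W_N\to\mathcal N(0,1)$. Since $\sup_N\E e^{|W_N|/4}<\infty$ by \eqref{eq:mgf}, the third moments converge, and
\[
8\varepsilon_N^3\le8\sum c_{kj}^3=\E W_N^3\to0.
\]
Testing the covariance operator on the constant function gives, for large $k$,
\[
m_k\ge\frac2{L_k}\int_0^{L_k}\Bigl(1-\frac u{L_k}\Bigr)\rho(u)\,du\asymp\theta_k^{2H-2}=a_k^{-1/2}.
\]
Therefore $a_N/A_N=O(a_N^2m_N^2/V_N)=O(\varepsilon_N^2)\to0$. In particular, asymptotic normality fails for $\theta_k=e^k$, as was anticipated in \cite[Remark 3.7]{Kriz}.
\end{Remark}

\section{Estimation in non-stationary case}\label{sec:nonstat}

Let $\widetilde\alpha_N$ be the estimator \eqref{eq:estimator} computed from $x_k$ instead of $z_k$. As in \cite{Kriz}, its asymptotic normality means that \eqref{eq:AN} holds with $\widetilde\alpha_N$ in the numerator. The denominator is still that of the stationary solution, with the same $\mu$.

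\subsection{Discrete-time observations}

Put $\eta_k=e^{-\alpha\theta_k}\theta_k^Hx_k(0)/\sigma_k$.

\begin{Theorem}\label{thm:nsdisc}
In discrete time, let $\theta_k\to\infty$ and $\E\eta_k^2\to0$.
\begin{enumerate}
\item[(a)] The estimator $\widetilde\alpha_N$ converges to $\alpha$ in probability.
\item[(b)] If $\sup_k\E\eta_k^4<\infty$ and the $x_k(0)$ are independent, then $\widetilde\alpha_N$ is strongly consistent.
\item[(c)] If $\sum_k(e^{-2\alpha\theta_k}+\E\eta_k^2)<\infty$, then $\widetilde\alpha_N$ is strongly consistent and satisfies \eqref{eq:explicit}.
\end{enumerate}
\end{Theorem}

For (c), \cite[Theorem 4.1]{Kriz} assumes that the terms of the series are $O(k^{-p})$ with $p>1$. Independence is not listed there among the hypotheses of (b), but the proof relies on it through Kolmogorov's strong law. It cannot simply be dropped.

\begin{Example}\label{ex:dependent}
Let $\alpha=n=1$, $\theta_k=k$ and $\sigma_k=e^{-2k}$. Take independent events $E_m$ with $P(E_m)=1/m$, independent also of the noise, and set
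\[
x_k(0)=4e^k\tau_k\mathbf 1_{E_m}\qquad\text{for }2^{m-1}\le k<2^m.
\]
The initial condition is bounded in $\mathcal V$, and $\eta_k=4\sqrt{H\Gamma(2H)}\,\mathbf 1_{E_m}$ satisfies both moment conditions required for (b). By \eqref{eq:x},
\[
x_k(1)/\tau_k=4\cdot\mathbf 1_{E_m}+\zeta_k(1)-e^{-k}\zeta_k(0).
\]
Almost surely infinitely many $E_m$ occur. Along the corresponding $N=2^m-1$, the triangle inequality in $\mathbb R^N$ and Theorem \ref{thm:disc} give $\widetilde\alpha_N^{-H}\ge\sqrt8-1-o(1)$. So almost surely $\widetilde\alpha_N\not\to1$.
\end{Example}

\subsection{Continuous-time observations}

\begin{Theorem}\label{thm:nscont}
In continuous time, let $\delta>0$, $\theta_k/\ln k\to\infty$ and $\sup_k\E x_k(0)^2/\sigma_k^2<\infty$. Then $\widetilde\alpha_N$ is strongly consistent. It is asymptotically normal if $H\le3/4$. It is also asymptotically normal if $H>3/4$ and $a_k/A_k\to0$, in particular if $\theta_k\asymp k^p$ for some $p>0$.
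\end{Theorem}

This contains \cite[Theorem 4.2]{Kriz}, where strong consistency is obtained under a bound on the fourth moments of $x_k(0)/\sigma_k$.

\section{Comparison to the original proof}\label{sec:comparison}

\subsection{Asymptotic normality}
In \cite{Kriz}, the fourth moment theorem reduces the problem to the fourth cumulant, which is bounded by inequalities from \cite{KM}. In continuous time this produces five ratios of sums over the coordinates, with thresholds at $H=5/8$ and $H=3/4$. These are then shown to vanish using H\"older's inequality, Chebyshev's sum inequality and direct computation. Here the two imported results are replaced by the expansion of $\ln(1-2u)$, and the five ratios by \eqref{eq:product}. The threshold $5/8$ does not arise. The original method also yields total-variation and local Berry--Esseen bounds, which are not part of the theorems and are not pursued here.

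\subsection{Strong consistency}
The original proof verifies Kolmogorov's criterion separately for each observation scheme. Here consistency is the case $t=\pm\frac14$ of the estimate that also gives normality.

\subsection{Initial conditions}
The moment estimates for $x_k(t)^2-z_k(t)^2$ in \cite{Kriz} are replaced by two pathwise inequalities. These reduce every assertion to the size of one sum of nonnegative terms.

\appendix
\section{Proofs from Section \ref{sec:nonstat}}

Put
\[
\widetilde S_N=\sum_{k=1}^Na_k\frac{\|x_k\|^2}{\tau_k^2},\qquad d_k=\frac{\|x_k-z_k\|}{\tau_k},\qquad R_N=\sum_{k=1}^Na_kd_k^2,
\]
so that $\widetilde\alpha_N=\alpha(\widetilde S_N/A_N)^{-1/(2H)}$. Recall that $S_N/A_N\to1$ almost surely and $V_N\asymp A_N$ in both observation schemes.

\begin{Proposition}\label{prop:transfer}
If $R_N/A_N\to0$ in probability or almost surely, then $\widetilde\alpha_N\to\alpha$ in the same sense. If $R_\infty<\infty$ almost surely, then $\widetilde\alpha_N$ is strongly consistent, and it is asymptotically normal whenever $\alpha_N^*$ is.
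\end{Proposition}

\begin{proof}
The claims on consistency follow from the triangle inequality $|\widetilde S_N^{1/2}-S_N^{1/2}|\le R_N^{1/2}$. Now let $R_\infty<\infty$. Applying the Cauchy--Schwarz inequality separately to $k\le M$ and to $M<k\le N$, we have
\begin{align*}
|\widetilde S_N-S_N|&\le R_\infty+2\sum_{k=1}^Na_kd_k\|\zeta_k\|\\
&\le R_\infty+2\sqrt{R_MS_M}+2\sqrt{(R_\infty-R_M)S_N}.
\end{align*}
Divide by $\sqrt{A_N}$, and let first $N\to\infty$ and then $M\to\infty$. This shows that $(\widetilde S_N-A_N)/\sqrt{V_N}=W_N+o(1)$ almost surely. The last sentence of the proof of Proposition \ref{prop:main} now applies to $\widetilde\alpha_N$ as well.
\end{proof}

It remains to bound $R_N$. By \eqref{eq:x}, with $\delta=1$ in discrete time,
\begin{equation}\label{eq:d}
d_k^2\le Ce^{-2\alpha\theta_k\delta}\Bigl(\frac{\theta_k^{2H}}{\sigma_k^2}x_k(0)^2+\zeta_k(0)^2\Bigr),
\end{equation}
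where $C$ depends only on $\alpha$ and $H$.

\begin{proof}[Proof of Theorem \ref{thm:nsdisc}]
Here \eqref{eq:d} reads $d_k^2\le C\eta_k^2+Ce^{-2\alpha\theta_k}\zeta_k(0)^2$. Thus $\E d_k^2\to0$ and $\E R_N/N\to0$. In (b), each of the two sequences on the right has independent terms, bounded variances and means tending to zero. Kolmogorov's strong law, applied to each sequence, gives $R_N/N\to0$ almost surely. In (c), $\E R_\infty<\infty$. All three parts now follow from Proposition \ref{prop:transfer} and Theorem \ref{thm:disc}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nscont}]
Since $a_k=O(\theta_k)$, \eqref{eq:d} gives
\[
a_k\E d_k^2=O\bigl(\theta_k^{1+2H}e^{-2\alpha\theta_k\delta}\bigr)=O\bigl(e^{-\alpha\theta_k\delta}\bigr)=O(k^{-2}).
\]
Hence $\E R_\infty<\infty$, and Proposition \ref{prop:transfer} and Theorem \ref{thm:cont} apply.
\end{proof}

\end{document}
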